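# The optimal exponent for quadratic supports of quasiconvex functions

Claude

*Autonomous unpublished manuscript*

**Abstract** A lower semicontinuous convex function has affine supports on a dense subset of its domain. We determine, up to a logarithmic factor, the size of the correction $-\sum_k\langle b_k,h\rangle^2$ that is needed to obtain local supports for quasiconvex functions. Let $0\le\alpha<1$ and $\gamma=(1+\alpha)/(1-\alpha)$. On every separable infinite-dimensional Banach space, and for every positive sequence $\mu_k=o(k^{-\gamma})$, we construct a Lipschitz quasiconvex function of class $C^{1,\alpha}$ that has no such support with $\|b_k\|=O(\mu_k)$ at any point. Its Q-subdifferential is everywhere empty. Conversely, on any Banach space, every quasiconvex $C^{1,\alpha}$ function has, on a dense set, supports for which $k^\gamma\|b_k\|$ grows at most like a power of $\log k$. For $\alpha=0$ lower semicontinuity suffices. The critical summability exponent of $(\|b_k\|)$ is therefore $1/\gamma$. Summability at this exponent is left open.

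**Key words.** Quasiconvex function, subdifferential, quadratic support, variational principle, lower bound

**AMS subject classification.** 26B25, 49J52, 46B20, 90C26

**Abbreviated title.** Quadratic supports of quasiconvex functions

## 1 Introduction

By the Brøndsted-Rockafellar theorem [2], a proper lower semicontinuous convex function on a Banach space has affine supports on a dense subset of its domain. In quasiconvex analysis the natural substitutes for affine functions are the quasiaffine ones, and differentiable quasiaffine supports lead to the Q-subdifferential of Martínez-Legaz and Sach [9]. Daniilidis, Hadjisavvas and Martínez-Legaz [3] pointed out that strong assumptions are needed to make its domain dense. They introduced a larger subdifferential $\partial^q$, built on an abstract subdifferential. For continuous functions on a suitably smooth space, they proved that density of its domain characterizes quasiconvexity [3, Corollary 12]. When built on the Fréchet subdifferential, $\partial^q$ contains the derivatives of all differentiable quasiaffine supports [3, Proposition 16].

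These two notions are far apart. A quasiaffine support depends on a single linear functional, while the remainder allowed for a Fréchet subgradient involves all directions equally. One may thus ask how far $\partial^q$ can be reduced before the density theorem is lost. To measure this, we consider local inequalities of the form
$$f(x+h)\ge f(x)+\langle x^*,h\rangle-\sum_{k\ge1}\langle b_k,h\rangle^2 .$$
Convex functions need no square at all, and a twice differentiable quasiaffine support gives such an inequality with one square. The question becomes how fast $\|b_k\|$ can be made to decrease.

The general variational principles do not answer it. In a Hilbert space the principle of Borwein and Preiss [1] gives the correction $-C\|h\|^2$, and the function $-\|\cdot\|^2$ shows that compact quadratic forms do not suffice for arbitrary functions. Deville and Maaden [4] obtain perturbations with weakly continuous derivative for coercive functions on spaces with the Radon-Nikodým property. Outside Asplund spaces, a lower semicontinuous function need not be densely Fréchet subdifferentiable (see [7]). For quasiconvex functions, the dense differentiability results of Rabier [11] are of first order. We know of no earlier bound, upper or lower, on the decay of $(b_k)$.

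We show that the critical rate is $1/k$ for lower semicontinuous quasiconvex functions, and $k^{-(1+\alpha)/(1-\alpha)}$ for those of class $C^{1,\alpha}$, $0\le\alpha<1$. On every separable infinite-dimensional space, any prescribed faster rate fails at all points for some Lipschitz function of the class. The same function has no differentiable quasiaffine support, even locally, so its Q-subdifferential is everywhere empty although $\partial^q$ is everywhere nonempty. In the other direction, the critical rate is attained densely, up to a logarithmic factor, on every Banach space. Hence the density criterion of [3] for continuous functions survives the requirement $\sum_k\|b_k\|^p<\infty$ for every $p>1$, and for no $p<1$.

Section 2 contains the definitions and three classical tools. In Section 3 we construct the examples, prove the upper bound, and draw the consequences for $\partial^q$.

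## 2 Notation and preliminaries

Let $X\ne\{0\}$ be a real Banach space with dual $X^*$. No smooth renorming is assumed. We write $B_r(x)$ for a closed ball and $|\cdot|$ for the Euclidean norm of $\mathbb R^N$. Functions $f:X\to\mathbb R\cup\{+\infty\}$ are assumed proper, and lsc means lower semicontinuous. Such a function is *quasiconvex* if all the sets $\{f\le t\}$ are convex.

A real-valued function is *of class* $C^{1,\alpha}$ if it is continuously Fréchet differentiable and its derivative is locally $\alpha$-Hölder. For $\alpha=0$ this just means $C^1$. Throughout,
$$0\le\alpha<1,\qquad \gamma=\frac{1+\alpha}{1-\alpha}.$$

Let $N_f(x)$ be the set of $x^*\in X^*$ such that $\langle x^*,z-x\rangle\le0$ whenever $f(z)\le f(x)$. Define $N_f^<(x)$ in the same way, using $f(z)<f(x)$. Starting from a subdifferential $\partial$, Definition 5 of [3] sets
$$\partial^qf(x)=\begin{cases}\partial f(x)\cap N_f(x),&\text{if }N_f^<(x)\ne\{0\},\\ \emptyset,&\text{otherwise.}\end{cases}\tag{1}$$
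Unless otherwise stated, we take for $\partial$ the Fréchet subdifferential $\partial^F$.

The Q-subdifferential $\partial^Qf(x)$ of [9] consists of those $x^*$ for which
$$f(z)\ge f(x)+\theta(\langle x^*,z-x\rangle)\tag{2}$$
holds for all $z\in X$, with some nondecreasing differentiable $\theta:\mathbb R\to\mathbb R$ such that $\theta(0)=0$ and $\theta'(0)=1$.

**Definition 1** *A quadratic support of $f$ at $x\in\operatorname{dom}f$ consists of a slope $x^*\in X^*$ and a sequence $(b_k)_{k\ge1}$ in $X^*$ with $\sum_k\|b_k\|^2<\infty$, such that for all $h$ near $0$*
$$f(x+h)\ge f(x)+\langle x^*,h\rangle-\sum_k\langle b_k,h\rangle^2.\tag{3}$$
*For $0<p\le2$, let $\partial_pf(x)$ be the set of slopes of the quadratic supports at $x$ with $\sum_k\|b_k\|^p<\infty$. Let $\partial^q_p$ be the operator obtained by taking $\partial=\partial_p$ in (1).*

**Remark 2** The sets $\partial_pf(x)$ increase with $p$ and lie between the Fenchel-Moreau and the Fréchet subdifferential. For convex functions they therefore all equal the former. Note also that (3) does not depend on the order of the $b_k$.

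We call $z$ a *$\delta$-minimizer* of $\Phi$ if $\Phi(z)\le\inf\Phi+\delta$. We shall use the following classical results.

*Ekeland's principle* [6]. Let $\Phi$ be proper, lsc and bounded below on a complete metric space $(Z,d)$, and let $z$ be a $\delta$-minimizer, $\delta>0$. There exists $z'$ with $d(z,z')\le1$, $\Phi(z')\le\Phi(z)$ and $\Phi\ge\Phi(z')-\delta\,d(\cdot,z')$.

*The sandwich form of the Hahn-Banach theorem.* Let $g:X\to\mathbb R\cup\{+\infty\}$ be convex with $g\ge-M\|\cdot-z\|$. There exists $w\in X^*$ with $\|w\|\le M$ and $g\ge\langle w,\cdot-z\rangle$.

*Dvoretzky's theorem* [5]. For every $N$, each infinite-dimensional Banach space contains vectors $v_1,\dots,v_N$ such that $|\xi|\le\|\sum_i\xi_iv_i\|\le2|\xi|$ for all $\xi\in\mathbb R^N$.

## 3 The size of quadratic supports

Subsection 3.1 contains the lower bound and Subsection 3.2 the upper bound. The two are independent, and are combined in Subsection 3.3.

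### 3.1 Quasiconvex functions without small supports

In our examples the level sets tilt in a new direction each time the level advances by a small step $\sigma$. The tilt has size about $\sigma^{1+\alpha}$. A term which is quadratic in the level absorbs it only beyond the distance $\sigma^{(1+\alpha)/2}$. About $\sigma^{(\alpha-1)/2}$ directions are thus left to the functionals $b_k$.

We first select the directions, by Mazur's classical argument for basic sequences.

**Lemma 3** *Let $Y$ be a separable infinite-dimensional Banach space and let $(n_m)_{m\ge1}$ be positive integers. There exist $v_{m,i}\in Y$ and $w_{m,i}\in Y^*$, $1\le i\le n_m$, such that:*

*(i) $\langle w_{m,i},v_{l,j}\rangle$ equals $1$ if $(m,i)=(l,j)$, and $0$ otherwise;*

*(ii) $\|w_{m,i}\|\le1$ and $\|\sum_i\xi_iv_{m,i}\|\le6|\xi|$;*

*(iii) $\eta_m(y):=\max_i|\langle w_{m,i},y\rangle|\to0$ for every $y\in Y$.*

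**Proof** Let $(z_m)$ be dense in $Y$ and suppose that the first $m-1$ blocks have been chosen. Let $E$ be the span of $z_1,\dots,z_m$ and of the vectors already chosen. Take finitely many functionals $u_j$ of norm one such that $\|z\|\le2\max_j|\langle u_j,z\rangle|$ on $E$. Let $Z$ be the common kernel of the $u_j$ and of the functionals $w_{l,j}$, $l<m$. For $y\in Z$ and $z\in E$ we have $\|z\|\le2\|y+z\|$, hence $\|y\|\le3\|y+z\|$.

By Dvoretzky's theorem there are $v_{m,i}\in Z$ with $3|\xi|\le\|\sum_i\xi_iv_{m,i}\|\le6|\xi|$. The functional $z+\sum_j\xi_jv_{m,j}\mapsto\xi_i$, where $z\in E$, has norm at most one. Let $w_{m,i}$ be a norm-preserving extension to $Y$. Then (i) and (ii) hold, and $\eta_m(y)\le\min_{j\le m}\|y-z_j\|\to0$. $\square$

We can now prove the main result.

**Theorem 4** *Let $X$ be separable and infinite-dimensional, let $0\le\alpha<1$, and let $\mu_k>0$ satisfy $k^\gamma\mu_k\to0$. There exists a Lipschitz quasiconvex function $f:X\to\mathbb R$ of class $C^{1,\alpha}$, with nowhere vanishing derivative, such that at every $x\in X$:*

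*(i) each quadratic support satisfies $\limsup_k\|b_k\|/\mu_k=+\infty$;*

*(ii) there is no $x^*\in X^*$ and no function $\theta$ with $\theta(0)=0$, $\theta'(0)=1$, for which (2) holds in a neighborhood of $x$. In particular, $\partial^Qf(x)=\emptyset$.*

**Proof** *Step 1: The parameters.* We choose integers $d_m\ge\max\{m,2\}$ by induction on $m\ge1$, and put
$$N_m=4d_m,\qquad M_m=1+\sum_{j<m}\frac1{\sigma_j},\qquad \sigma_m=\left(4^m\,m\,M_mN_m^2\right)^{-1/(1-\alpha)},$$
$$c_m=4^{-m}\sigma_m^\alpha,\qquad A_m=c_m\sigma_m .$$
The product $N_mA_m$ equals $d_m^{1-2\gamma}$ times a positive number that does not depend on $d_m$. Since $\sum_{k>d}\mu_k^2=o(d^{1-2\gamma})$, we can take $d_m$ so large that
$$m\sum_{k>d_m}\mu_k^2\le N_mA_m.\tag{4}$$
We have $\sigma_m\le1/M_m$, so $(\sigma_m)$ is decreasing and bounded by $1$. The definitions now give
$$M_m(N_m\sigma_m)^2=\frac{A_m}{m},\qquad N_m\sigma_m\le2^{-m},\qquad\sum_{j\ge m}A_j\le2A_m.\tag{5}$$

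*Step 2: The function.* Write $X=Y\oplus\mathbb Re$, where $Y$ is a closed hyperplane. Apply Lemma 3 with $n_m=N_m+2$. Denote the last two vectors of the $m$-th block by $v'_m,v''_m$ and the corresponding functionals by $w'_m,w''_m$.

Define $U_m:\mathbb R\to Y^*$ by
$$U_m(t)=\sigma_m\sin^2(\pi t/\sigma_m)\,w_{m,i}\qquad\text{for }t\in[j\sigma_m,(j+1)\sigma_m],\ j\in\mathbb Z,$$
where $i\in\{1,\dots,N_m\}$ is congruent to $j$ modulo $N_m$. This curve is of class $C^1$, and
$$\|U_m'(t)\|\le\pi,\qquad\|U'_m(t)-U'_m(t')\|\le2\pi^2\min\{1,|t-t'|/\sigma_m\}.\tag{6}$$

Fix a smooth convex function $\varphi\ge0$ on $\mathbb R$ with $\varphi(r)=0$ for $r\le-3$ and $\varphi(r)=r+2$ for $r\ge-1$. Put $\omega(t)=1/(1+\exp t)$ and $\chi_m(t)=\min\{1,\max\{m+1-|t|,0\}\}$. On $Y\times\mathbb R$ let
$$G_0(y,t)=-t+\sum_{m\ge1}4^{-m}\left[\omega(t)\,\varphi(\langle w'_m,y\rangle)+\omega(t)^2\,\varphi(\langle w''_m,y\rangle)\right],$$
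$$G_m(y,t)=c_m\int_t^{\infty}\chi_m(s)\,\varphi(\langle U_m'(s),y\rangle)\,ds\quad(m\ge1),\qquad G=\sum_{m\ge0}G_m.$$

The function $G_0$ is of class $C^1$. Its derivative is Lipschitz on bounded sets, and its partial derivative $D_yG_0$ is bounded.

For $m\ge1$, the supremum norm and the Lipschitz constant of $D_yG_m$ are $O(m4^{-m})$. On each bounded set $G_m=O(m4^{-m})$. Moreover,
$$D_tG_m(y,t)=-c_m\chi_m(t)\,\varphi(\langle U'_m(t),y\rangle).$$
By (6), on each bounded set this function has supremum norm $O(4^{-m})$, $\alpha$-Hölder constant $O(4^{-m})$ and Lipschitz constant $O(1/\sigma_m)$.

It follows that $G$ is of class $C^{1,\alpha}$ and that $D_yG$ is bounded. Also, $G$ is convex in $y$ and $D_tG\le-1$.

For $x=y+\tau e$, let $f(x)$ be the unique $t$ such that $\tau+G(y,t)=0$. The sets
$$\{f\le t\}=\{y+\tau e:\ \tau+G(y,t)\le0\}$$
are convex. By the implicit function theorem, $f$ is of class $C^1$ and
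$$\langle f'(x),v+\zeta e\rangle=\frac{\langle D_yG(y,f(x)),v\rangle+\zeta}{-D_tG(y,f(x))}\qquad(v\in Y,\ \zeta\in\mathbb R).\tag{7}$$
Thus $f$ is Lipschitz and of class $C^{1,\alpha}$, and $f'$ does not vanish.

*Step 3: Two local estimates.* Fix $x=y+\tau e$, and put $a=f(x)$ and $\Delta=-D_tG(y,a)\ge1$. From now on, $m$ is so large that $m\ge|a|+1$ and $\eta_j(y)\le1/8$ for all $j\ge m$. Constants $C$ do not depend on $m$.

For $\xi\in\mathbb R^{N_m}$ write $T_m\xi=\sum_{i\le N_m}\xi_iv_{m,i}$. Let $v=T_m\xi$ with $|\xi|\le1/8$. By biorthogonality, replacing $y$ by $y+v$ affects only $G_m$. In $G_m$ the argument of $\varphi$ stays in $[-\pi/4,\pi/4]$, where $\varphi$ is affine. Hence, for $|t-a|\le1$,
$$G(y+v,t)-G(y,t)=\langle D_yG(y,a),v\rangle-c_m\langle U_m(t)-U_m(a),v\rangle.\tag{8}$$

Next consider the Taylor remainder
$$R(s)=G(y,a+s)-G(y,a)+\Delta s,\qquad|s|\le1.$$
The terms $G_0,\dots,G_{m-1}$ contribute at most $CM_ms^2$ to it. For $j\ge m$ we have
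$$G_j(y,a+s)-G_j(y,a)=-2c_js-c_j\langle U_j(a+s)-U_j(a),y\rangle,$$
and the last term has absolute value at most $2A_j\eta_j(y)$. So there is a real number $\ell_m$, independent of $s$, such that
$$R(s)\le CM_ms^2+\ell_ms+2\sum_{j\ge m}A_j\eta_j(y).$$
Let $I_m$ be one of the intervals $[0,N_m\sigma_m]$, $[-N_m\sigma_m,0]$ on which $\ell_ms\le0$. By (5) and Lemma 3(iii),
$$\sup_{s\in I_m}R(s)=o(A_m)\qquad(m\to\infty).\tag{9}$$

*Step 4: Proof of (i).* Consider a quadratic support at $x$ and put $Q(h)=\sum_k\langle b_k,h\rangle^2$. Its slope is necessarily $f'(x)$. Choose $0<\rho\le1/8$ such that (3) holds for $\|h\|\le7\rho$. Let $H_m$ be the subspace of those $\xi\in\mathbb R^{N_m}$ for which $T_m\xi$ is annihilated by the functionals
$$D_yG(y,a),\quad U_m(a),\quad b_1,\dots,b_{d_m}.$$
Its dimension is at least $N_m-d_m-2\ge N_m/2$.

Let $\xi\in H_m$ with $|\xi|\le\rho$, let $v=T_m\xi$, and let $1\le i\le N_m$. The curve $U_m$ has period $N_m\sigma_m$, which is the length of $I_m$. So there exists $s\in I_m$ with $U_m(a+s)=\sigma_mw_{m,i}$. Formula (8) gives
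$$G(y+v,a)=G(y,a),\qquad G(y+v,a+s)=G(y,a+s)-A_m\xi_i.$$
Put $\zeta=G(y,a)-G(y+v,a+s)$ and $h=v+\zeta e$. The first equality shows that $|\zeta|\le C|s|$. Hence $\|h\|\le7\rho$ for large $m$, and $\zeta^2=o(A_m)$ by (5). The second equality shows that
$$\zeta=\Delta s-R(s)+A_m\xi_i.$$

By the definition of $f$ we have $f(x+h)=a+s$, while (7) gives $\langle f'(x),h\rangle=\zeta/\Delta$. Thus (3) reads $s\ge\zeta/\Delta-Q(h)$. It follows that
$$A_m\xi_i\le R(s)+\Delta Q(h)\le R(s)+2\Delta Q(v)+2\Delta Q(e)\zeta^2.$$
In view of (9) we obtain, uniformly in $i$ and $\xi$,
$$A_m\xi_i\le2\Delta\,Q(T_m\xi)+o(A_m).\tag{10}$$

We now take a trace, as in the classical computation of the Euclidean widths of the octahedron (see [10]). Let $P$ be the matrix of the orthogonal projection onto $H_m$, and let $P_i$ be its $i$-th column. Apply (10) with $\xi=\rho P_i$ and sum over $i$. The left-hand sides add up to $\rho A_m\operatorname{tr}P\ge\rho A_mN_m/2$. On the right, Lemma 3(ii) gives
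$$\sum_iQ(T_mP_i)=\sum_{k>d_m}|PT_m^*b_k|^2\le36\sum_{k>d_m}\|b_k\|^2.$$
Consequently
$$\tfrac12\rho N_mA_m\le72\Delta\rho^2\sum_{k>d_m}\|b_k\|^2+o(N_mA_m).$$
By (4) there is $c>0$ such that, for all large $m$,
$$\sum_{k>d_m}\|b_k\|^2\ge c\,m\sum_{k>d_m}\mu_k^2.$$
This proves (i).

*Step 5: Proof of (ii).* Suppose that (2) holds near $x$, with $\theta(0)=0$ and $\theta'(0)=1$. Then $x^*=f'(x)$. Fix a large $m$ and put $v=v''_m-\omega(a)v'_m$. For small $r$ and all $t$,
$$G(y+rv,t)-G(y,t)=4^{-m}r\,\omega(t)\,(\omega(t)-\omega(a)).\tag{11}$$
Taking $t=a$ we get $f(x+rv)=a$, and therefore $\langle x^*,v\rangle=0$. So (2) is an equality at $z=x+rv$. Both sides of (2) are differentiable at this point, whence $f'(x+rv)=x^*=f'(x)$.

Evaluating at $e$ and using (7), we find $D_tG(y+rv,a)=D_tG(y,a)$. But by (11) these two numbers differ by $4^{-m}r\,\omega(a)\omega'(a)$, which is nonzero for $r\ne0$. This contradiction proves (ii). $\square$

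Every continuous real-valued quasiaffine function is a nondecreasing function of one continuous linear functional [8, Theorem 2.31]. By (ii), therefore, no such function supports $f$ at a point where it is differentiable. By (i), $f$ also has no twice differentiable local support that depends on finitely many continuous linear functionals.

### 3.2 Existence of supports with the critical exponent

The proof combines Ekeland's principle with separation, as in the usual proof of the theorem of [2]. It adds one perturbation at each step, as in [1]. The point is to separate at finitely many levels only, and to count these levels.

In the next two statements $B$ is a closed ball of a Banach space $Y$, and $\beta=1+\alpha$.

**Lemma 5** *Let $I$ be a compact interval and let $\Phi:B\times I\to\mathbb R\cup\{+\infty\}$ be convex in its first variable. Suppose that for some $K>0$*
$$\min\{\Phi(y,u),\Phi(y,u')\}\le\Phi(y,t)+K(u'-u)^\beta\quad\text{whenever }u\le t\le u',\tag{12}$$
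*and that $\Phi(y,t)\ge m-M\|y-z\|$ on $B\times I$. Let $\delta>0$ and let $N\ge|I|(K/\delta)^{1/\beta}$ be a positive integer. Then there exist $b_0,\dots,b_N\in Y^*$, of norm at most $M/(2\sqrt\delta)$, such that*
$$\Phi(y,t)+\sum_{i=0}^N\langle b_i,y-z\rangle^2\ge m-2\delta\qquad\text{on }B\times I.$$

**Proof** Divide $I$ into $N$ equal parts by points $u_0,\dots,u_N$. By the sandwich theorem there are $w_i$ with $\|w_i\|\le M$ and $\Phi(\cdot,u_i)\ge m+\langle w_i,\cdot-z\rangle$ on $B$. (Take $w_i=0$ if $\Phi(\cdot,u_i)\equiv+\infty$.) By (12),
$$\Phi(y,t)\ge m-\delta-\max_i|\langle w_i,y-z\rangle|.$$
Since $|r|\le\delta+r^2/(4\delta)$, it suffices to take $b_i=w_i/(2\sqrt\delta)$. $\square$

**Proposition 6** *Let $J$ be a compact interval of length at most $1$. Let $F:B\times J\to\mathbb R\cup\{+\infty\}$ be lsc, convex in its first variable, and finite at $(y_0,t_0)$. Suppose that for some $L,M>0$:*

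*(a) $F(y,t)\ge F(y_0,t_0)-M\|y-y_0\|$ on $B\times J$;*

*(b) for $y\in B$, $|c|\le1$ and $u\le t\le u'$ in $J$,*
$$\min\{F(y,u)+cu,\ F(y,u')+cu'\}\le F(y,t)+ct+L(u'-u)^\beta.$$

*Let $\varepsilon>0$ and $\lambda>1+\gamma/2$. Then there exist a quadratic polynomial $\psi$ with $|\psi'|\le1/2$ on $J$, points $z_k\in B$, and functionals $b_k\in Y^*$ with $\|b_k\|=O(k^{-\gamma}\log^\lambda k)$, such that*
$$F(y,t)+\psi(t)+\sum_k\langle b_k,y-z_k\rangle^2\tag{13}$$
*attains its minimum on $B\times J$ at a point $(\bar y,\bar t)$ with $\|\bar y-y_0\|\le\varepsilon$ and $|\bar t-t_0|\le\varepsilon$.*

**Proof** Put $\nu=\lambda/(1+\gamma/2)>1$. For $n\ge1$ let
$$r_n=\kappa n^{-\nu},\qquad\delta_n=2^{-n}\delta_0,\qquad s_n=(\delta_n/r_n)^{1/2}.$$
We first choose $\kappa>0$ so that $\sum r_n\le\min\{\varepsilon,1/8\}$, and then $\delta_0>0$ so that $\sum s_n\le\varepsilon$.

We construct $\delta_n$-minimizers $(y_n,t_n)$ of functions
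$$\Phi_n(y,t)=F(y,t)+\psi_n(t)+g_n(y),\qquad\psi_n(t)=\sum_{1\le j<n}2r_j(t-t_{j+1})^2,$$
where $g_n$ is a finite sum of terms $\langle b,y-z\rangle^2$ with $z\in B$. These functions are lsc and, by (a), bounded below.

Each $\psi_n$ satisfies $|\psi_n'|\le1/2$ on $J$ and has leading coefficient at most $1/4$. Using (b) with $c=\psi_n'(t)$, and recalling that $u'-u\le1$, we see that every function of the above form satisfies (12) with $K=L+1$.

To start, apply Lemma 5 to $F$ on $B\times J$, with $z=y_0$ and $\delta=\delta_1/2$. It provides $g_1$ such that $(y_1,t_1)=(y_0,t_0)$ is a $\delta_1$-minimizer of $\Phi_1=F+g_1$.

Suppose that $\Phi_n$ and $(y_n,t_n)$ are given. Apply Ekeland's principle with the metric $\|y-y'\|/r_n+|t-t'|/s_n$. We obtain a $\delta_n$-minimizer $(y_{n+1},t_{n+1})$ with
$$\|y_{n+1}-y_n\|\le r_n,\qquad|t_{n+1}-t_n|\le s_n,\tag{14}$$
such that, writing $m_n=\Phi_n(y_{n+1},t_{n+1})$,
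$$\Phi_n(y,t)\ge m_n-\frac{\delta_n}{r_n}\|y-y_{n+1}\|-\frac{\delta_n}{s_n}|t-t_{n+1}|.$$
Let $\Psi_n=\Phi_n+2r_n(t-t_{n+1})^2$. Since $\delta_n|s|/s_n\le\delta_n/8+2r_ns^2$ for all real $s$, we have
$$\Psi_n(y,t)\ge m_n-\frac{\delta_n}8-\frac{\delta_n}{r_n}\|y-y_{n+1}\|.$$
Furthermore, if $|t-t_{n+1}|\ge s_n$, then $\Psi_n(y,t)\ge m_n-\delta_n+2\delta_n>m_n$.

For the remaining levels, apply Lemma 5 to $\Psi_n$ with $z=y_{n+1}$ and
$$I=J\cap[t_{n+1}-s_n,t_{n+1}+s_n],\qquad\delta=\delta_n/8,\qquad N=N_n:=\left\lceil2s_n(8K/\delta_n)^{1/\beta}\right\rceil.$$
Let $\Phi_{n+1}$ be the sum of $\Psi_n$ and the $N_n+1$ squares so obtained. Then $\Phi_{n+1}\ge m_n-3\delta_n/8$ everywhere, and $\Phi_{n+1}(y_{n+1},t_{n+1})=m_n$. Hence $(y_{n+1},t_{n+1})$ is a $\delta_{n+1}$-minimizer of $\Phi_{n+1}$, and the induction continues.

List the functionals in the order of their construction. Those added at step $n$ have norm at most
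$$\sqrt{2\delta_n}/r_n\le Cn^\nu2^{-n/2}.$$
Since $1/\beta-1/2=1/(2\gamma)$, the number $N_n$ lies between two positive constant multiples of $n^{\nu/2}2^{n/(2\gamma)}$. This sequence grows geometrically, so the same is true of the index $k$ of any functional added at step $n$. Therefore $n\le C\log(k+1)$ and $2^{-n/2}\le Ck^{-\gamma}n^{\nu\gamma/2}$, which gives
$$\|b_k\|\le Ck^{-\gamma}n^{\nu(1+\gamma/2)}\le Ck^{-\gamma}\log^\lambda(k+1).$$

In particular $\sum\|b_k\|^2<\infty$. So $\psi_n+g_n$ increases uniformly on $B\times J$ to a continuous function, and the limit $\Phi$ of $(\Phi_n)$ has the form (13). By (14), $(y_n,t_n)$ converges to a point $(\bar y,\bar t)$ within the required distances of $(y_0,t_0)$. Finally, since $F$ is lsc,
$$\Phi(\bar y,\bar t)\le\liminf_n\Phi_n(y_n,t_n)\le\liminf_n\,(\inf\Phi_n+\delta_n)\le\inf\Phi.\qquad\square$$

The next lemma removes the polynomial in the level variable.

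**Lemma 7** *Let $f$ be lsc, $x\in\operatorname{dom}f$ and $a=f(x)$. Let $P$ be a real polynomial with $P'(a)>0$, let $z^*\in X^*$, and let $Q(h)=\sum_k\langle b_k,h\rangle^2$ with $\sum\|b_k\|^2<\infty$. Suppose that*
$$P(f(x+h))+\langle z^*,h\rangle+Q(h)\ge P(a)$$
*whenever $\|h\|$ and $|f(x+h)-a|$ are small enough. Then, for some $C>0$, $f$ has a quadratic support at $x$ with the sequence $(Cz^*,Cb_1,Cb_2,\dots)$.*

**Proof** Let $c=P'(a)$ and $r=\langle z^*,h\rangle+Q(h)$. On a small interval $[a-\eta,a+\eta]$ the polynomial $P$ is increasing and has a smooth inverse. By lower semicontinuity, $f(x+h)\ge a-\eta$ for small $h$. Whether or not $f(x+h)\le a+\eta$, it follows that for small $h$
$$f(x+h)\ge P^{-1}(P(a)-r)\ge a-r/c-C'r^2,$$
with a constant $C'\ge0$. When $Q(h)\le1$ we have $r^2\le2\langle z^*,h\rangle^2+2Q(h)$. This gives (3), with slope $-z^*/c$. $\square$

**Theorem 8** *Let $X$ be any Banach space and let $f$ be quasiconvex. Suppose that either*

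*(i) $f:X\to\mathbb R\cup\{+\infty\}$ is lsc and $\alpha=0$, or*

*(ii) $f$ is of class $C^{1,\alpha}$ with $0<\alpha<1$.*

*Let $\lambda>1+\gamma/2$ and $x_0\in\operatorname{dom}f$. Then there are points $x$, with $(x,f(x))$ arbitrarily close to $(x_0,f(x_0))$, at which $f$ has a quadratic support satisfying*
$$\|b_k\|=O(k^{-\gamma}\log^\lambda k).$$

**Proof** In both cases we shall use that $g(y)=\sum_k\langle b_k,y-z_k\rangle^2$ satisfies
$$g(y+h)=g(y)+\langle g'(y),h\rangle+\sum_k\langle b_k,h\rangle^2.\tag{15}$$

(i) Given $\varepsilon>0$, choose $0<R\le\varepsilon$ such that $f\ge f(x_0)-\varepsilon$ on $B_R(x_0)$. Ekeland's principle on this ball gives $y_0\in B_{R/2}(x_0)$ such that $t_0=f(y_0)$ is within $\varepsilon$ of $f(x_0)$ and
$$f(y)\ge t_0-(2\varepsilon/R)\|y-y_0\|\qquad\text{on }B:=B_{R/2}(y_0).$$
Let $J=[t_0-1/2,t_0+1/2]$. On $B\times J$ put $F(y,t)=t$ if $f(y)\le t$, and $F(y,t)=+\infty$ otherwise. This function is lsc, convex in $y$, and satisfies condition (a) of Proposition 6. Since $F(y,u')\le F(y,t)+u'-t$ for $t\le u'$, it satisfies (b) with $\beta=1$ and $L=2$.

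Proposition 6 yields a minimizer $(x,a)$ of (13) as close to $(y_0,t_0)$ as we wish. In particular we may take it in the interior of $B\times J$. The polynomial $P(t)=t+\psi(t)$ has derivative at least $1/2$ on $J$, so minimality forces $a=f(x)$. It also gives
$$P(f(z))+g(z)\ge P(a)+g(x)\qquad\text{for }z\in B\text{ with }f(z)\in J.$$
We conclude by (15) and Lemma 7.

(ii) If $f'$ vanishes near $x_0$, then (3) holds at $x_0$ with $x^*=0$ and $b_k=0$. Otherwise, after an arbitrarily small change of $x_0$, we may assume that $f'(x_0)\ne0$. Let $Y=\ker f'(x_0)$ and $a_0=f(x_0)$, and choose $e$ with $\langle f'(x_0),e\rangle=1$.

Take $0<T\le1$ and a closed ball $B$ of $Y$ centered at $0$ with the following properties. On the cylinder $x_0+B+[-T,T]e$, the derivative $f'$ is bounded and $\alpha$-Hölder, and $\langle f',e\rangle\ge1/2$. Moreover, $|f(x_0+y)-a_0|<T/4$ for $y\in B$. Let $J=[a_0-T/4,a_0+T/4]$.

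For $(y,t)\in B\times J$ there is a unique $G(y,t)\in\,]-T,T[$ such that
$$f(x_0+y-G(y,t)e)=t.$$
The function $G$ is Lipschitz, and $D_tG=-1/\langle f',e\rangle$ is $\alpha$-Hölder. Within the cylinder, $f(x_0+y+\tau e)\le t$ is equivalent to $\tau+G(y,t)\le0$. Hence $G$ is convex in $y$.

Put $F(y,t)=G(y,t)+\Lambda(t-a_0)^2$, and let $t_0$ minimize $F(0,\cdot)$ on $J$. For large $\Lambda$, the point $t_0$ is as close to $a_0$ as we wish. Condition (a) holds with $y_0=0$, because $G$ is Lipschitz.

To check (b), note that on $[u,u']$ the function $s\mapsto F(y,s)+cs$ differs from its tangent at $t$ by at most $L(u'-u)^\beta$, where $L$ is a Hölder constant of $D_tF$. At one of the endpoints this tangent does not exceed its value at $t$. Thus (b) holds.

Let $(\bar y,a)$ be a minimizer of (13) given by Proposition 6, close to $(0,a_0)$ and interior to $B\times J$. The point $x=x_0+\bar y-G(\bar y,a)e$ is close to $x_0$, and $f(x)=a$. For $z=x_0+y+\tau e$ near $x$ we have $G(y,f(z))=-\tau$. Hence, with $P(t)=\Lambda(t-a_0)^2+\psi(t)$, the function
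$$z\mapsto P(f(z))-\tau+g(y)$$
has a local minimum at $x$. Differentiating in the direction $e$ gives $P'(a)\langle f'(x),e\rangle=1$, so $P'(a)>0$.

Extend each $b_k$ to $X$ by $\langle b_k,e\rangle=0$. This multiplies the norms by at most a fixed constant. The result now follows from (15) and Lemma 7. $\square$

### 3.3 Consequences for the subdifferential $\partial^q$

Theorems 4 and 8 show how far $\partial^q$ can be reduced in the density criterion of [3, Corollary 12].

**Corollary 9** *Let $0<p\le2$ and $0\le\alpha<1$.*

*(i) Let $X$ be any Banach space. Suppose that $f:X\to\mathbb R$ is continuous and $p>1$, or that $f$ is of class $C^{1,\alpha}$ and $p>(1-\alpha)/(1+\alpha)$. Then $f$ is quasiconvex if, and only if, the domain of $\partial^q_pf$ is dense in $X$.*

*(ii) On every separable infinite-dimensional Banach space there is a Lipschitz quasiconvex function $f$ of class $C^{1,\alpha}$ such that, for all $x$ and all $p<(1-\alpha)/(1+\alpha)$,*
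$$\partial^qf(x)=\{f'(x)\}\ne\{0\},\qquad\partial^q_pf(x)=\partial^Qf(x)=\emptyset.$$

**Proof** (i) Let $f$ be quasiconvex. The open convex set $\{f<f(x)\}$ does not contain $x$, so $N_f^<(x)\ne\{0\}$. If $x^*\in\partial^Ff(x)$ and $f(z)\le f(x)$, then $f\le f(x)$ on $[x,z]$, whence $\langle x^*,z-x\rangle\le0$. Thus $\partial^qf=\partial^Ff$ and $\partial^q_pf=\partial_pf$. Since $p\gamma>1$, Theorem 8 gives the density.

The converse is contained in [3, Proposition 11(i)], and we recall a short argument for continuous functions. Suppose that $f(z)>\max\{f(x),f(y)\}$ for some $z\in\,]x,y[$. For all $z'$ near $z$, the set $\{f<f(z')\}$ contains fixed balls around $x$ and $y$. Its convex hull then has $z'$ in its interior. So $N_f^<(z')=\{0\}$, and $\partial^q_pf$ is empty near $z$.

(ii) Apply Theorem 4 with $\mu_k=k^{-\gamma}/\log(k+1)$. Only the assertion on $\partial^q_p$ remains to be proved. Suppose that a quadratic support has $\sum\|b_k\|^p<\infty$ with $p<1/\gamma$. Arranging its nonzero terms by decreasing norm, we get $\|b_k\|=O(k^{-1/p})=O(\mu_k)$. This contradicts Theorem 4(i). $\square$

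In a Hilbert space the result can be read on the spectrum of the quadratic form. Recall that a positive compact operator belongs to the Schatten class $\mathcal S_r$ if its eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ satisfy $\sum\lambda_k^r<\infty$.

**Corollary 10** *Let $X$ be a separable infinite-dimensional Hilbert space. Consider local supports*
$$f(x+h)\ge f(x)+\langle x^*,h\rangle-\langle Ah,h\rangle$$
*with $A$ positive and in $\mathcal S_r$.*

*(i) Every lsc quasiconvex function has such supports on a dense subset of its domain if $r>1/2$. For quasiconvex functions of class $C^{1,\alpha}$ it suffices that $r>1/(2\gamma)$.*

*(ii) Some Lipschitz quasiconvex function of class $C^{1,\alpha}$ has no such support at any point, for any $0<r<1/(2\gamma)$.*

**Proof** (i) Take $(b_k)$ from Theorem 8 and let $A=\sum_kb_k\otimes b_k$. The sum of the first $d$ terms has rank at most $d$, so the minimax principle gives $d\lambda_{2d}\le\sum_{k>d}\|b_k\|^2$. Hence $k^{2\gamma}\lambda_k$ grows at most like a power of $\log k$.

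(ii) Take the function of Corollary 9(ii). The spectral decomposition of $A$ would give it a quadratic support with $\|b_k\|^2=\lambda_k$. Then $\sum\|b_k\|^{2r}<\infty$ with $2r<1/\gamma$, which was excluded above. $\square$

**Remark 11** The two bounds differ by a logarithmic factor. For lsc quasiconvex functions, the rate $k^{-1}\log^\lambda k$ is attained for every $\lambda>3/2$, while no prescribed rate $o(1/k)$ can be guaranteed. We do not know whether the logarithm in Theorem 8 can be removed, nor whether Corollary 9(i) holds at the critical value of $p$. The lower bound has been proved only for separable spaces.
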